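# Bandit Learning with Predictable Sequences: The Optimal Constant for Every Finite Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rakhlin and Sridharan bounded the regret of online linear optimization by a constant times the square root of the cumulative squared error of a predictable process. Under bandit feedback in dimension $d$, the best general constant known is $\tilde O(d)$. We show that it can be replaced by the normalized worst-case minimax regret of the given action set, whatever that quantity is. For every finite action set, this determines the best constant up to an absolute factor, at an additive cost of $\log^2T$ times a number depending on the set. For arbitrary compact sets, the additive cost is polynomial in $d$ and logarithmic factors if the sizes of the errors are announced. The results cover Euclidean errors, and arbitrary norms when the losses may be shifted by a constant.

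The proof extracts a regularizer from the value of the worst-case game. It also shows that Follow the Regularized Leader with least-squares estimates attains the asymptotic minimax bandit regret of every such finite problem, up to an absolute factor.

## 1 Introduction

A learner who can roughly forecast the losses should pay only for the error of the forecast. Rakhlin and Sridharan [22] established this principle for online linear optimization. We study the price per unit of error when only the incurred loss is observed.

Let $\|\cdot\|$ and $\|\cdot\|_*$ be dual norms on $\mathbb R^d$. The action set $\mathcal F$ is a compact subset of the unit ball of $\|\cdot\|$ that spans $\mathbb R^d$ and has at least two points. Let $\mathcal X$ be the unit ball of $\|\cdot\|_*$. On round $t$, Nature chooses a prediction $M_t\in\mathcal X$ and a loss $x_t\in\mathcal X$, both of which may depend on the past. The learner sees $M_t$, draws $f_t\in\mathcal F$, and observes $\langle f_t,x_t\rangle$. Define

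$$\mathrm{Reg}_T=\max_{f^*\in\mathcal F}\mathbb E\sum_{t=1}^T\langle f_t-f^*,x_t\rangle,\qquad \mathcal E_T=\mathbb E\sum_{t=1}^T\|x_t-M_t\|_*^2 .$$

The main guarantee of [22] has the form

$$\mathrm{Reg}_T\le c\sqrt{\mathcal E_T}+\text{lower-order terms}.\tag{1}$$

With full information, $c$ is the usual constant of mirror descent, which is nearly minimax for a suitable regularizer [26]. With bandit feedback, [22, Lemma 4] extends the method of Hazan and Kale [12] and gives $c=O(d\sqrt{\vartheta\log T})$ for a set with a $\vartheta$-self-concordant barrier. Ito, Hirahara, Soma and Yoshida [13] lowered this to $\tilde O(d)$, and Wei and Luo [27] obtained $O(\sqrt{d\log T})$ for $d$ arms. Other work treats high-probability bounds [16, 18] and path length [7, 28].

The constant $\tilde O(d)$ is nearly optimal for the hardest action sets. The difficulty of a bandit problem, however, depends strongly on the set [5, 6, 25]. Let $V_n$ be the minimax value of $\mathrm{Reg}_n$ in the game without predictions. Taking $M_t=0$ shows that $c$ cannot be essentially smaller than $V_T/\sqrt T$. We prove a converse in each of the following cases.

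- **(E)** The norms are Euclidean. This is the setting of [22, Lemma 4].
- **(H)** The norms are arbitrary, and some $e\in\mathcal X$ satisfies $\langle a,e\rangle=1$ for all $a\in\mathcal F$. After appending a constant coordinate, this includes every compact action set with affine losses in $[-1,1]$.

Two geometric quantities enter the statement. The first affects only the horizon at which $V_n$ is evaluated. Let $\alpha\ge1$ be such that:

- $\|x\|_*\le\alpha\max_{a\in\mathcal F}|\langle a,x\rangle|$ for all $x$;
- every affine function $\mu$ equals a constant plus $\langle\cdot,x\rangle$ on $\mathcal F$, for some $x$ with $\|x\|_*\le\alpha\max_{\mathcal F}|\mu|$.

Such an $\alpha$ always exists. One can take $\alpha=1$ for the Euclidean ball and for affine losses in $[-1,1]$.

The second quantity affects only an additive term. For finite $\mathcal F$, let $\chi\ge1$ be the largest value of $\sum_i|\lambda_i|\|a_i\|/\|b\|$ over bases $a_1,\dots,a_d\in\mathcal F$ and nonzero $b=\sum_i\lambda_ia_i\in\mathcal F$.

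**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (E) or (H), let $T\ge2$ and $n\ge(\alpha dT)^C$, and put*

$$\gamma=V_n/\sqrt n,\qquad P=d^5\log^2(2T).$$

*(i) If $\mathcal F$ is finite, there is an algorithm that guarantees, against every strategy of Nature,*

$$\mathrm{Reg}_T\le C\gamma\sqrt{\mathcal E_T}+C\chi P .$$

*(ii) Let $\mathcal F$ be compact, and suppose each $M_t$ arrives with a number $\sigma_t\le2$ such that $\|x_t-M_t\|_*\le\sigma_t$. There is an algorithm that guarantees*

$$\mathrm{Reg}_T\le C\gamma\sqrt{\mathcal E_T}+C\Big(\gamma^2P^2\,\mathbb E\sum_{t=1}^T\sigma_t^2\Big)^{1/3}+C(1+\gamma P).$$

*Neither algorithm knows $\mathcal E_T$.*

**Corollary 2.** *Assume (E) or (H), let $\mathcal F$ be finite, and put $\Gamma=\liminf_n V_n/\sqrt n$. Then (1) is achievable with $c=2C\Gamma$ and an additive term $C\chi P$. It is not achievable with any $c<\Gamma$, even if an additive term $o(\sqrt T)$ is allowed.*

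**Reading the Bounds.** Every worst-case bound on $V_n$, however it was proved, now yields a bound for predictable sequences. For example, part (i) lowers the leading constant from $\tilde O(d)$ to at most $O(\sqrt{d\log|\mathcal F|})$, with no dependence on $T$. It does better on every set whose minimax regret is smaller.

The numbers $\sigma_t$ in part (ii) are those of the constrained game that motivates [22]. By the inequality of arithmetic and geometric means, part (ii) gives

$$\mathrm{Reg}_T=O\Big(\gamma\sqrt{\mathbb E\textstyle\sum_t\sigma_t^2}+\gamma P+P^2\Big).$$

If nothing is announced, the choice $\sigma_t=2$ leaves an additive term of order $(\gamma^2P^2T)^{1/3}$.

**Limitations.** The number $\chi$ can be exponential in $d$ or larger. We do not know whether a polynomial additive term is possible for all sets without announced $\sigma_t$. The bounds of [13, 22, 27] also hold for the smaller observed error $\sum_t\langle f_t,x_t-M_t\rangle^2$, which we do not claim. Our guarantees hold in expectation, the constant $C$ is large, and we make no claim of computational efficiency.

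**Where the Regularizer Comes From.** Nature can move the comparator by a small random step and collect regret while the learner tries to identify the step. The value $V_n$ limits how many such steps a martingale in $\operatorname{conv}\mathcal F$ can take. Counting the steps that remain available gives a function with enough curvature to absorb the variance of an optimally designed estimator.

Passing from martingales to convex functions is Pisier's technique [21], used for full information in [26]. For bandits, the closest results we know derive mirror descent bounds from the information ratio [15], or characterize regret up to factors involving $\log|\mathcal F|$ [10].

Section 2 constructs the regularizer and Section 3 gives the algorithm. Section 4 treats several predictable processes, Section 5 gives examples, and Section 6 tunes the learning rate to complete the proof of Theorem 1. All other proofs are in the Appendix.

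**Notation.** We write $\mathcal K=\operatorname{conv}\mathcal F$ and let $L$ be the linear space parallel to its affine hull. Interiors and derivatives are relative to that hull. For $S\succeq0$, put $\|a\|_S^2=a^\top Sa$. If $H$ is positive definite on $L$, then $H^+$ is its inverse on $L$, extended by zero on $L^\perp$. A *design* is a finitely supported distribution on $\mathcal F$. It is *spanning* if its support spans $\mathbb R^d$. Quotients with a power of $\|a\|_S$ in the denominator are zero at $a=0$.

## 2 A Regularizer from the Value of the Game

### 2.1 Noise and Designs

We treat the two cases together through a compact convex set $\mathcal S$ of matrices. In case (E), let $\mathcal S=\{S\succeq I/(2d):\operatorname{tr}S\le1\}$. In case (H), let $\mathcal S=\{ee^\top\}$. Only three properties are used.

- **(S1)** For every $z\in\mathcal X$, some $S\in\mathcal S$ satisfies $\langle a,z\rangle^2\le2\|a\|_S^2$ on $\mathcal F$.
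- **(S2)** Every $S\in\mathcal S$ equals $UU^\top$ for a matrix $U$ with $\|U\omega\|_*\le\|\omega\|_\infty$ for all $\omega$.
- **(S3)** $\|a\|^2/(2d)\le\|a\|_S^2\le\|a\|^2\le1$ for all $S\in\mathcal S$ and $a\in\mathcal F$.

In case (E), take $S=zz^\top/2+I/(2d)$ in (S1) and a factor with orthogonal columns in (S2). In case (H), take $U=e$ and note that $\|a\|=\|a\|_S=1$.

The information matrix of a design $p$ is

$$\Sigma_{p,S}=\mathbb E_{a\sim p}\frac{aa^\top}{\|a\|_S^2}.$$

We fix the parameters

$$\beta=\frac1{d\log(2T)},\qquad s=10^{-4}\beta,\qquad \delta=\frac s{4d},\qquad k=\Big\lceil\frac{16}{\beta\delta^2}\Big\rceil,$$

$$D=(408\gamma)^2,\qquad w=\sqrt{D/k},\qquad \Lambda=4\alpha dT,\qquad \tau=\lfloor n/k\rfloor .$$

Thus $k=O(d^5\log^3(2T))$. Since $0<V_n=O(d\sqrt{n\log n})$ [4, 5], a large enough $C$ in Theorem 1 ensures

$$\sqrt\tau\ge(w+d)\Lambda,\qquad \tau\ge n/(2k).\tag{2}$$

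### 2.2 Hidden Steps

A *hidden step* at $h\in\mathcal K$ consists of a matrix $S\in\mathcal S$, vectors $b_i,l_i$ for $1\le i\le m\le d$, and an affine function $\mu(a)=\mu_0+\langle a,l_0\rangle$. We require:

1. $\|l_i\|_*\le\Lambda$ for $0\le i\le m$, and $h+\sum_i\varepsilon_ib_i\in\mathcal K$ for all signs $\varepsilon_i$.
2. $\langle b_i,l_j\rangle=w_i\mathbf 1\{i=j\}$ for $i,j\ge1$, where $w_i\ge0$ and $\sum_iw_i=w$.
3. $\mu(h)\le1$, and $\sum_iw_i\langle a,l_i\rangle^2/\|a\|_S^2\le4w\mu(a)$ for all $a\in\mathcal F$.

The last condition lets Nature charge each action, through a linear loss, for the information it provides. Below, $\varepsilon$ denotes a vector of independent uniform signs.

**Lemma 3.** *For every hidden step, Nature has a strategy for $\tau$ rounds, depending on signs $\varepsilon$ drawn in advance, against which every learner suffers*

$$\mathbb E\sum_{t=1}^\tau\Big\langle f_t-h-\sum_i\varepsilon_ib_i,\ x_t\Big\rangle\ge\frac{w\sqrt\tau}{144}.$$

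The strategy always subtracts the learner's current estimate of the hidden signal, as in the feedback code of Schalkwijk and Kailath [24]. Its analysis uses Fisher information in the manner of the van Trees inequality [11]. The signs do not depend on the learner's actions, so steps can be chained against a comparator fixed before play.

**Lemma 4.** *There is a convex function $W:\mathcal K\to[-1,0]$ such that every hidden step at every $h\in\mathcal K$ satisfies*

$$\mathbb E\,W\Big(h+\sum_i\varepsilon_ib_i\Big)-W(h)\ge\frac1k .$$

### 2.3 Smoothing in Local Norms

Let $\psi$ be a self-concordant barrier for $\mathcal K$ with parameter at most $d$ [17]. Let $o$ be its minimizer, normalize $\psi(o)=0$, and put

$$\|u\|_h^2=u^\top\nabla^2\psi(h)u,\qquad \mathcal K'=o+(1-1/T)(\mathcal K-o).$$

We use three standard facts [19, 20].

- **(B1)** If $\|u\|_h\le1$, then $h+u\in\mathcal K$.
- **(B2)** If $r=\|h-g\|_g<1$, then $(1-r)\|\cdot\|_g\le\|\cdot\|_h\le(1-r)^{-1}\|\cdot\|_g$.
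- **(B3)** $\|a-o\|_o\le3d$ for $a\in\mathcal K$, and $0\le\psi\le d\log T$ on $\mathcal K'$.

We smooth $W$ in each local norm and glue the results by a maximum, following an idea of Richberg [23]. We also add a small multiple of the barrier, as in [6].

**Lemma 5.** *There is a continuous convex function $\mathcal R$ on $\mathcal K'$, with $\max\mathcal R-\min\mathcal R\le3$, that has the following property. Let $\theta\in\mathbb R^d$, and let $h$ attain*

$$\Phi(\theta)=\min_{u\in\mathcal K'}\{\langle u,\theta\rangle+\mathcal R(u)\}.$$

*Then there are a positive definite $H$ on $L$ and a spanning design $p$ with mean $h$ such that:*

*(a) $H\succeq(\beta/16)\nabla^2\psi(h)$.*

*(b) $\Phi(\theta+\xi)\ge\Phi(\theta)+\langle h,\xi\rangle-\frac12\|\xi\|_{H^+}^2$ whenever $\|\xi\|_{H^+}\le1/(2\sqrt k)$.*

*(c) $\operatorname{tr}(H^+\Sigma_{p,S}^{-1})\le9D$ for all $S\in\mathcal S$.*

The mean of $p$ is exactly $h$. Sampling from $p$ therefore costs nothing in expectation, even when the prediction is much larger than its error.

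## 3 A Method for Bandit Information

The algorithm uses two auxiliary designs.

The first, $p'_h$, is the exploration scheme of [1]. Take a $\|\cdot\|_h$-orthonormal basis $(e_i)$ of $L$, choose one of the points $h\pm e_i$ uniformly, and draw an action from a design whose mean is that point. Then $p'_h$ has mean $h$, and Jensen's inequality gives

$$\max_{\|u\|_h\le1}\langle u,v\rangle\le d\,\mathbb E_{a\sim p'_h}|\langle a-h,v\rangle|.\tag{3}$$

The second, $p_0$, is uniform on an approximate barycentric spanner [2]. Choose nonzero actions $a_1,\dots,a_d$ whose normalizations have absolute determinant at least half the supremum. By Cramer's rule, every action can be written as $a=\|a\|\sum_ic_ia_i/\|a_i\|$ with $|c_i|\le2$.

The two parts of Theorem 1 use the following parameters.

- Part (i): $B=0$, $G=64d^2\chi/\sqrt\beta$, and $\eta_0=1/(2G\sqrt k)$. Set $\sigma_t=2$.
- Part (ii): $B=48d^2\sqrt{kD}$ and $\eta_0=\min\{1,1/(3B)\}$.

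> **Optimistic FTRL with Optimal Designs**
>
> Input: $0<\eta\le\eta_0$. Set $\theta_0=0$. On round $t$:
>
> 1. Apply Lemma 5 to $\theta_{t-1}+\eta M_t$, obtaining $h_t,H_t,p_t$.
> 2. Set $\rho_t=(B\eta\sigma_t)^2$ and $q_t=\frac{1-\rho_t}2(p_t+p'_{h_t})+\rho_tp_0$.
> 3. Let $S_t$ maximize $\operatorname{tr}(H_t^+\Sigma_{q_t,S}^{-1})$ over $\mathcal S$. Put $v_t(a)=\Sigma_{q_t,S_t}^{-1}a/\|a\|_{S_t}^2$.
> 4. Play $f_t\sim q_t$ and compute $\hat z_t=\langle f_t,x_t-M_t\rangle v_t(f_t)$.
> 5. Set $\tilde x_t=M_t+\hat z_t$ and $\theta_t=\theta_{t-1}+\eta\tilde x_t$.

The optimistic update and the centering at $M_t$ come from [12, 22].

**Lemma 6.** *On every round and for every $z\in\mathbb R^d$,*

$$\mathbb E_{a\sim q_t}\langle a,z\rangle v_t(a)=z,\qquad \mathbb E_{a\sim q_t}\langle a,z\rangle^2\|v_t(a)\|_{H_t^+}^2\le72D\|z\|_*^2 .$$

*Moreover, $\eta\|\hat z_t\|_{H_t^+}\le1/(2\sqrt k)$. In part (i), $|\langle a,z\rangle|\,\|v_t(a)\|_{H_t^+}\le G$ for all $a\in\mathcal F$ and $\|z\|_*\le2$.*

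**Lemma 7.** *On every run, for every $t\le T$ and $u\in\mathcal K'$,*

$$\sum_{j=1}^t\langle h_j-u,\tilde x_j\rangle\le\frac3\eta+\frac\eta2\sum_{j=1}^t\|\hat z_j\|_{H_j^+}^2 .$$

## 4 Choosing Among Predictable Processes

Suppose $\mathcal F$ is finite and the learner sees predictions $M_t^\pi\in\mathcal X$ for every $\pi$ in a finite set $\Pi$. As in [22], we aggregate them by exponential weights. The learner can evaluate the secondary loss

$$\ell_t(M)=\langle f_t,x_t-M\rangle^2\|v_t(f_t)\|_{H_t^+}^2 .$$

Let $M_t$ be the average of the $M_t^\pi$ with weights proportional to $\exp\big(-\sum_{j<t}\ell_j(M_j^\pi)/(2G^2)\big)$.

**Corollary 8.** *With these predictions, the algorithm of Theorem 1(i) satisfies*

$$\mathrm{Reg}_T=O\bigg(\gamma\sqrt{\min_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\|x_t-M_t^\pi\|_*^2}+\chi P\Big(1+\sqrt{\log|\Pi|}\Big)\bigg).$$

## 5 Examples and Further Consequences

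**Explicit constants.** The worst-case bounds in [4, 5] illustrate the transfer.

| Action set | Bound on $V_n$ | Leading constant in Theorem 1 |
|---|---|---|
| Any finite set | $O(\sqrt{dn\log\lvert\mathcal F\rvert})$ | $O(\sqrt{d\log\lvert\mathcal F\rvert})$ |
| $d$ arms, $\ell_\infty$ errors ($\chi=1$) | $O(\sqrt{dn})$ | $O(\sqrt d)$ |
| Euclidean ball, part (ii) | $O(\sqrt{dn\log n})$ | $O(\sqrt{d\log(dT)})$ |

**Universality.** Take $M_t=0$ in Corollary 2. On every finite set satisfying (E) or (H), Follow the Regularized Leader with weighted least-squares estimates has regret at most $(2C+o(1))V_T$. This is a bandit counterpart of the universality theorem of [26].

**Infinite sets.** Here $\gamma_n=V_n/\sqrt n$ might be unbounded, but it is $O(d\sqrt{\log n})$. Take $C$ to be an integer and consider horizons $T_{j+1}=T_j^{2C}$. We must have $\gamma_{T_{j+1}}\le2\sqrt C\,\gamma_{T_j}$ infinitely often, since otherwise $\gamma_{T_j}$ would outgrow $\sqrt{\log T_j}$. For every compact set, the leading constant in part (ii) is thus optimal up to an absolute factor at infinitely many horizons.

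**Very small errors.** The earlier guarantees can be retained. Suppose another algorithm has regret at most $c_0(\mathbb E\sum_ty_t^2)^{1/2}+b_0$, where $y_t=\langle f_t,x_t-M_t\rangle$. Let $Z$ be the additive term of Theorem 1 with $\sigma_t=2$. Run the other algorithm until $c_0^2\sum_jy_j^2\ge Z^2$, and then start ours.

By Markov's inequality, $Z\Pr(\text{switch})\le c_0\sqrt{\mathcal E_T}$. Applying each guarantee to its own segment, padded with zero rounds, gives

$$\mathrm{Reg}_T\le C\gamma\sqrt{\mathcal E_T}+2\min\{Z+2c_0,\ c_0\sqrt{\mathcal E_T}\}+b_0 .$$

## 6 Tuning by Doubling

**Proof of Theorem 1.** Run the algorithm in phases $j=0,1,\dots$, restarting it with $\eta_j=2^{-j}\eta_0$. End phase $j$ after the first round at which

$$\sum_{t\in\text{phase }j}\big(\eta_j^2\|\hat z_t\|_{H_t^+}^2+\eta_j\rho_t\big)\ge1 .$$

Each summand is at most $1$, by Lemma 6 and $\rho_t\le1/2$. The sum therefore never exceeds $2$, and Lemma 7 gives, for every $u\in\mathcal K'$,

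$$\sum_{t\in\text{phase }j}\big(\langle h_t-u,\tilde x_t\rangle+2\rho_t\big)\le7/\eta_j .$$

Let $J$ be the last phase, and put $Q=\sum_{t\le T}\|\hat z_t\|_{H_t^+}^2$. If $J\ge1$, the completion of phase $J-1$ implies

$$(2\eta_J)^2Q\ge\tfrac12\qquad\text{or}\qquad(2\eta_J)^3B^2\sum_t\sigma_t^2\ge\tfrac12 .$$

Summing over phases, we obtain on every run

$$\sum_{t=1}^T\big(\langle h_t-u,\tilde x_t\rangle+2\rho_t\big)\le\frac{14}{\eta_J}\le\frac{14}{\eta_0}+40\sqrt Q+36\Big(B^2\sum_t\sigma_t^2\Big)^{1/3}.$$

Given the past, $M_t$, $\sigma_t$ and $x_t$, the estimate $\tilde x_t$ is unbiased and the expected loss is at most $\langle h_t,x_t\rangle+2\rho_t$. Replacing $f^*$ by $u=(1-1/T)f^*+o/T$ changes its total loss by at most $2$. Jensen's inequality now yields

$$\mathrm{Reg}_T\le2+\frac{14}{\eta_0}+40\sqrt{\mathbb EQ}+36\Big(B^2\,\mathbb E\sum_t\sigma_t^2\Big)^{1/3}.\tag{4}$$

Lemma 6 gives $\mathbb EQ\le72D\mathcal E_T$. In part (i), $B=0$ and $1/\eta_0=O(\chi P)$. In part (ii), $B=O(\gamma P)$ and $1/\eta_0\le1+3B$. ∎

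## A Appendix

### Proof of Lemma 3

Draw $\zeta$ uniformly from $[-1,1]^m$ and put $\varepsilon_i=\operatorname{sign}\zeta_i$. Write $S=UU^\top$ as in (S2). Let the vectors $\omega_t$ be independent, with independent coordinates of density $\phi(y)=2\cos^2(\pi y)$ on $[-1/2,1/2]$. This density is $C^1$ on $\mathbb R$, has mean zero, and satisfies $\int\phi'^2/\phi=4\pi^2$.

Let $\hat\zeta_t$ be the posterior mean of $\zeta$ given the actions and feedback before round $t$. It is defined recursively by Bayes' formula, from which the learner's strategy cancels. With $\nu=1/(18\sqrt\tau)$, Nature plays

$$x_t=U\omega_t+\nu\Big(\frac w8\,l_0-\sum_i(\zeta_i-\hat\zeta_{t,i})\,l_i\Big).$$

The first term has dual norm at most $1/2$ by (S2), and so does the second by (2). Hence $x_t\in\mathcal X$.

Given the learner's information and $f_t$, the vector $\zeta-\hat\zeta_t$ has mean zero. The noise $\omega_t$ is independent of $(f_t,\zeta)$. By condition 2, the expected regret on round $t$ against $h+\sum_i\varepsilon_ib_i$ equals

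$$\nu\Big(\frac w8\big(\mathbb E\mu(f_t)-\mu(h)\big)+\sum_iw_i\,\mathbb E\,\varepsilon_i(\zeta_i-\hat\zeta_{t,i})\Big).\tag{5}$$

To control $\hat\zeta_t$, consider the vectors

$$\omega'_t=\omega_t-\nu\sum_i\zeta_i\langle f_t,l_i\rangle\frac{U^\top f_t}{\|f_t\|_S^2}.$$

The feedback is $\langle U^\top f_t,\omega'_t\rangle$ plus terms known to the learner. Given the learner's random seed, $f_t$ and $\hat\zeta_t$ are therefore functions of $\omega'_1,\dots,\omega'_{t-1}$.

The joint density of the $\omega'_t$ is a product of translates of $\phi$. By (S3), it has uniformly bounded support and bounded continuous derivatives in $\zeta$. Its score with respect to $\zeta_i$ is a sum of martingale differences, with variance

$$I_i(\zeta)=4\pi^2\nu^2\,\mathbb E_\zeta\sum_{t=1}^\tau\frac{\langle f_t,l_i\rangle^2}{\|f_t\|_S^2},$$

where $\mathbb E_\zeta$ denotes expectation given $\zeta$. Put $I_i=\mathbb EI_i(\zeta)$ and $F(\zeta)=\mathbb E_\zeta\hat\zeta_{t,i}$. Differentiation under the integral and Cauchy–Schwarz give $|\partial_iF|^2\le I_i(\zeta)\,\mathbb E_\zeta\hat\zeta_{t,i}^2$. Integrating by parts in $\zeta_i$,

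$$\mathbb E\hat\zeta_{t,i}^2=\mathbb E[\zeta_iF(\zeta)]=\mathbb E\Big[\frac{1-\zeta_i^2}2\,\partial_iF(\zeta)\Big]\le\frac12\sqrt{I_i\,\mathbb E\hat\zeta_{t,i}^2}.$$

Thus $\mathbb E|\hat\zeta_{t,i}|\le\sqrt{I_i}/2\le(1+I_i)/4$. Since $\mathbb E\varepsilon_i\zeta_i=1/2$,

$$\mathbb E\,\varepsilon_i(\zeta_i-\hat\zeta_{t,i})\ge(1-I_i)/4 .$$

Let $\bar\mu=\tau^{-1}\sum_t\mathbb E\mu(f_t)$. Condition 3 and $4\pi^2/18^2\le1/8$ give $\sum_iw_iI_i\le w\bar\mu/2$. The sum of (5) over $t$ is therefore at least

$$\frac{\sqrt\tau}{18}\Big(\frac w8(\bar\mu-1)+\frac w4-\frac w8\bar\mu\Big)=\frac{w\sqrt\tau}{144}.\qquad∎$$

### Proof of Lemma 4

Consider finite rooted trees labelled by points of $\mathcal K$, with two kinds of internal nodes.

- At a *free node*, the children carry arbitrary probabilities, under which their mean label is the label of the node.
- At a *step node*, the children are the $2^m$ equally likely outcomes of a hidden step at the label of the node.

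The labels along a random path form a martingale. Let $N$ be the number of step nodes on the path. We claim that $\mathbb EN\le k$ for every tree.

Before play, Nature draws an independent $\zeta$ for each step node and an independent child for each free node. These draws fix a path and its leaf $u$. Nature then runs the strategy of Lemma 3 for each of the first $\min\{N,k\}$ step nodes on the path, and plays zero afterwards. This takes at most $k\tau\le n$ rounds.

Given everything that precedes a block, its variable $\zeta$ is uniform, so Lemma 3 applies conditionally. Given also $\zeta$ and the play in that block, the mean of $u$ is the label of the selected child. The expected regret against $u$ is thus at least $(w\sqrt\tau/144)\,\mathbb E\min\{N,k\}$.

Conditionally on the initial draws, $u$ is a fixed point of $\mathcal K$. By linearity, it is no better a comparator than the best fixed action. Together with (2), this gives

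$$V_n\ge\frac{w\sqrt\tau}{144}\,\mathbb E\min\{N,k\}\ge\frac{2V_n}k\,\mathbb E\min\{N,k\}.$$

Hence $\mathbb E\min\{N,k\}\le k/2$ and $\Pr(N\ge k)\le1/2$.

Let $N_j\le j$ be the supremum of $\mathbb EN$ over all trees of depth at most $j$. Splitting a path after its $k$-th step shows that $N_j\le k/2+N_j/2$. This proves the claim.

Define $W(h)=-k^{-1}\sup\mathbb EN$, where the supremum is over trees rooted at $h$. Then $-1\le W\le0$. Attaching nearly optimal trees below a free node proves convexity. Attaching them below a step node proves the stated inequality. ∎

### Proof of Lemma 5

**Local smoothing.** For $g\in\mathcal K'$, let $Y_g$ and $Z_g$ be independent vectors in the unit ball of $\|\cdot\|_g$, where $Y_g$ has a smooth density on $L$ and $Z_g$ is uniform. On $\mathcal N_g=\{h:\|h-g\|_g<1/2\}$, define

$$W_{g,j}(h)=\mathbb E\,W\Big(h+sY_g+s\big(1+\tfrac j{2d}\big)Z_g\Big),\qquad j=0,1,2 .$$

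These functions are smooth and convex. By (B1), convexity and $-1\le W\le0$, the function $W$ is $4$-Lipschitz for $\|\cdot\|_g$ on the ball of radius $3/4$ about $g$. Therefore $|W_{g,j}-W|\le12s$ on $\mathcal N_g$.

Each Hessian $\nabla^2W_{g,j}$ averages the same positive semidefinite function $\nabla^2\mathbb EW(\cdot+sY_g)$ over a ball. If $\|u\|_g\le s/(2d)$, the balls for $W_{g,0}(h+u)$, $W_{g,1}(h)$ and $W_{g,2}(h+u)$ are nested. Their successive volume ratios are at most $(1+\frac1{2d})^d<2$. So, for $h,h+u\in\mathcal N_g$,

$$\nabla^2W_{g,0}(h+u)\preceq2\nabla^2W_{g,1}(h)\preceq4\nabla^2W_{g,2}(h+u).\tag{6}$$

**Gluing.** Choose finitely many centers $g\in\mathcal K'$ whose balls $\{h:\|h-g\|_g<1/8\}$ cover $\mathcal K'$. Put

$$\mathcal R_g(h)=W_{g,2}(h)+\beta\psi(h)-\frac\beta{16}\|h-g\|_g^2,\qquad \mathcal R(h)=\max_{g:\,h\in\mathcal N_g}\mathcal R_g(h).$$

By (B2), on $\mathcal N_g$,

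$$\nabla^2\mathcal R_g\succeq\nabla^2W_{g,2}+\frac\beta8\nabla^2\psi(g).\tag{7}$$

If $\|h-g'\|_{g'}<1/8$ and $1/4\le\|h-g\|_g<1/2$, then

$$\mathcal R_{g'}(h)-\mathcal R_g(h)\ge\frac{3\beta}{1024}-24s>0 .$$

Every center attaining the maximum therefore satisfies $\|h-g\|_g<1/4$. It follows that, near each point of $\mathcal K'$, the function $\mathcal R$ is the maximum of a fixed finite family of smooth convex functions. Hence it is continuous and convex on $\mathcal K'$. By (B3), its values there lie in $[-2,1]$.

**Parts (a) and (b).** Optimality of $h$ provides convex weights $\pi_g$ on the centers active at $h$ such that

$$\Big\langle u,\ \theta+\sum_g\pi_g\nabla\mathcal R_g(h)\Big\rangle\ge0\qquad\text{whenever }h+u\in\mathcal K'.$$

Define

$$H=\frac12\sum_g\pi_g\nabla^2W_{g,1}(h)+\frac\beta{16}\nabla^2\psi(h).$$

This gives (a). For active $g$, (B2) gives $\frac34\|\cdot\|_g\le\|\cdot\|_h\le\frac43\|\cdot\|_g$.

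Put $r=k^{-1/2}$. If $\|u\|_H\le r$, then $\|u\|_h\le\delta$, and so $\|u\|_g\le s/(2d)$ for active $g$. For such $u$, (6) and (7) yield

$$\sum_g\pi_g\nabla^2\mathcal R_g(h+u)\succeq H,\qquad \sum_g\pi_g\nabla^2W_{g,0}(h+u)\preceq4H.\tag{8}$$

For $h+u\in\mathcal K'$, let $\Delta(u)=\langle u,\theta\rangle+\mathcal R(h+u)-\mathcal R(h)$. When $\|u\|_H\le r$, we have $\mathcal R(h+u)\ge\sum_g\pi_g\mathcal R_g(h+u)$, with equality at $u=0$. Taylor's formula and (8) then give $\Delta(u)\ge\frac12\|u\|_H^2$. By convexity, $\Delta(u)\ge\frac r2\|u\|_H$ when $\|u\|_H>r$.

In both cases, $\|\xi\|_{H^+}\le r/2$ implies $\Delta(u)+\langle u,\xi\rangle\ge-\frac12\|\xi\|_{H^+}^2$. Minimizing over $u$ proves (b).

**Part (c): the optimality condition.** Fix $S\in\mathcal S$. We use the first-order condition from the theory of optimal design [14].

Let $\mathcal M$ be the closure of the set of matrices $\Sigma_{p,S}$ over designs $p$ with mean $h$. It is convex, and it is compact by (S3). Since $h$ is interior, some spanning design $\bar p$ has mean $h$. Let $\Sigma$ minimize $\operatorname{tr}\big(H^+(\Sigma+\Sigma_{\bar p,S})^{-1}\big)$ over $\mathcal M$, and put

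$$A=\Sigma+\Sigma_{\bar p,S},\qquad \kappa=\operatorname{tr}(H^+A^{-1}),\qquad \Theta(a)=\frac{a^\top A^{-1}H^+A^{-1}a}{\|a\|_S^2}.$$

For every design $p$ with mean $h$, first-order optimality gives

$$\mathbb E_p\Theta\le\operatorname{tr}(A^{-1}H^+A^{-1}\Sigma)\le\kappa .$$

So the concave envelope of the bounded function $\Theta|_{\mathcal F}$ is at most $\kappa$ at $h$. A supporting hyperplane at this interior point gives an affine function $\mu$ with

$$0\le\Theta\le\kappa\mu\ \text{ on }\mathcal F,\qquad \mu(h)\le1.\tag{9}$$

In particular, $\mu\ge0$ on $\mathcal K$. By (B1), $|\mu(g+y)-\mu(g)|\le\mu(g)\|y\|_g$ at every interior point $g$. Since $h\in\mathcal K'$, we also have $\mu(o)\le T$. With (B3), these facts give

$$\max_{\mathcal K}\mu\le4dT,\qquad \mu(h+y)\le2\quad\text{if }\|y\|_h\le1.\tag{10}$$

**Part (c): constructing a hidden step.** Diagonalize $A^{-1/2}H^+A^{-1/2}=\sum_i\lambda_iu_iu_i^\top$ and put $l_i=A^{-1/2}u_i$. Then

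$$\sum_i\lambda_i=\kappa,\qquad l_i^\top H^+l_j=\lambda_i\mathbf 1\{i=j\},\qquad \Theta(a)=\sum_i\lambda_i\frac{\langle a,l_i\rangle^2}{\|a\|_S^2}.$$

Keep only the indices with $\lambda_i\ge\kappa/(2d)$. Their eigenvalues have sum $\kappa'\ge\kappa/2$. We show that $\kappa'\le2D$, and may assume $\kappa'\ge D$.

Set $b_i=(w/\kappa')H^+l_i$ and $w_i=w\lambda_i/\kappa'$. For all signs,

$$\Big\|\sum_i\varepsilon_ib_i\Big\|_H^2=\frac{w^2}{\kappa'}\le\frac1k.\tag{11}$$

These vectors, with $S$ and $\mu/2$, form a hidden step at $h+y$ whenever $\|y\|_h\le3s$:

1. By (9), (10) and (S3), $\langle a,l_i\rangle^2\le8d^2T$ on $\mathcal F$. The definition of $\alpha$ gives $\|l_i\|_*\le\Lambda$, and by (10) it gives the same bound for a linear part of $\mu/2$. The outcomes lie within local distance $3s+\delta<1$ of $h$, hence in $\mathcal K$.
2. We have $\langle b_i,l_j\rangle=w_i\mathbf 1\{i=j\}$ and $\sum_iw_i=w$.
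3. By (10), $\mu(h+y)/2\le1$. By (9), $\sum_iw_i\langle a,l_i\rangle^2/\|a\|_S^2\le(w/\kappa')\kappa\mu(a)\le4w\,\mu(a)/2$.

The function $\overline W=\sum_g\pi_gW_{g,0}$ averages translates of $W$ by such vectors $y$. Lemma 4 therefore applies to each translate. Combining it with Taylor's formula, (8) and (11), we get

$$\frac1k\le\mathbb E\,\overline W\Big(h+\sum_i\varepsilon_ib_i\Big)-\overline W(h)\le\frac{2w^2}{\kappa'}.$$

Thus $\kappa'\le2kw^2=2D$, and $\kappa\le4D$.

**Part (c): one design for all $S$.** Let $\varphi(p,S)=\operatorname{tr}(H^+\Sigma_{p,S}^{-1})$, where $p$ ranges over spanning designs with mean $h$. The designs $(p+\bar p)/2$ show that $\inf_p\varphi(p,S)\le2\kappa\le8D$ for each $S$.

The function $\varphi$ is convex in $p$ and continuous in $S$. It is concave in $S$ by the weighted least-squares identity

$$\varphi(p,S)=\min\Big\{\mathbb E_p\|a\|_S^2\|v(a)\|_{H^+}^2:\ \mathbb E_p[v(a)a^\top]=I\Big\}.$$

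Fan's minimax theorem [9] applies to a convex-concave function that is continuous in its concave argument, when that argument ranges over a compact convex set. It gives $\inf_p\max_S\varphi=\max_S\inf_p\varphi\le8D$, which proves (c). ∎

### Proof of Lemma 6

Drop the index $t$, so that $S=S_t$, and write $\Sigma=\Sigma_{q,S}$. Unbiasedness follows from $\mathbb E_q[v(a)a^\top]=I$. Since $\rho\le1/2$, we have $q\ge p/4$, and Lemma 5(c) gives

$$\mathbb E_q\|a\|_S^2\|v(a)\|_{H^+}^2=\operatorname{tr}(H^+\Sigma^{-1})\le36D .$$

For $S'\in\mathcal S$, the derivative of $\varphi(q,\cdot)$ at $S$ in the direction $S'-S$ is

$$\mathbb E_q\big(\|a\|_{S'}^2-\|a\|_S^2\big)\|v(a)\|_{H^+}^2 .$$

It is nonpositive because $S$ is a maximizer. Hence $\mathbb E_q\|a\|_{S'}^2\|v(a)\|_{H^+}^2\le36D$ for every $S'\in\mathcal S$, and (S1) gives the second-moment bound.

*Size of the estimate in part (i).* Fix a nonzero $b\in\mathcal F$. The coefficients

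$$\lambda_a=q(a)\,a^\top\Sigma^{-1}b/\|a\|_S^2$$

form a weighted least-norm solution of $\sum_a\lambda_aa=b$. Every such solution is a convex combination of solutions supported on bases [3]; this follows from Cramer's rule and the Cauchy–Binet formula. Thus $\sum_a|\lambda_a|\|a\|\le\chi\|b\|$. By (S3),

$$\mathbb E_q|\langle a,v(b)\rangle|=\frac{\sum_a|\lambda_a|\|a\|_S^2}{\|b\|_S^2}\le\frac{2d\chi}{\|b\|}.$$

The design $p'_h$ has mean $h$, and $q\ge p'_h/2$. Lemma 5(a) and (3) therefore give

$$\|v(b)\|_{H^+}\le\frac{4d}{\sqrt\beta}\,\mathbb E_{p'_h}|\langle a-h,v(b)\rangle|\le\frac{16d}{\sqrt\beta}\,\mathbb E_q|\langle a,v(b)\rangle|\le\frac G{2\|b\|}.$$

This proves the last assertion of the lemma. It also gives $\eta\|\hat z\|_{H^+}\le\eta_0G=1/(2\sqrt k)$.

*Size of the estimate in part (ii).* If $\sigma=0$ or the played action $a$ is zero, then $\hat z=0$. Otherwise (S3) gives $\Sigma\succeq(\rho/d)\sum_ia_ia_i^\top/\|a_i\|^2$ for the spanner $(a_i)$. Hence $a^\top\Sigma^{-1}a\le4d^2\|a\|^2/\rho$, and

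$$\|\hat z\|_{H^+}^2\le\frac{\sigma^2\|a\|^2}{\|a\|_S^4}\,\operatorname{tr}(H^+\Sigma^{-1})\,a^\top\Sigma^{-1}a\le\frac{576\,d^4D\sigma^2}\rho=\frac1{4k\eta^2}.\qquad∎$$

### Proof of Lemma 7

Evaluating the objective of $\Phi(\theta_{j-1})$ at $h_j$ gives

$$\Phi(\theta_{j-1}+\eta M_j)\ge\Phi(\theta_{j-1})+\eta\langle h_j,M_j\rangle .$$

By Lemma 6, we may apply Lemma 5(b) with $\xi=\eta\hat z_j$. Thus

$$\Phi(\theta_j)-\Phi(\theta_{j-1})\ge\eta\langle h_j,\tilde x_j\rangle-\frac{\eta^2}2\|\hat z_j\|_{H_j^+}^2 .$$

Sum over $j$ and use $\Phi(\theta_t)-\Phi(0)\le\langle u,\theta_t\rangle+3$. ∎

### Proof of Corollary 2

We have $\Gamma<\infty$ by [4, 5]. Independent random signs along a direction that separates two actions show that $\Gamma>0$. Apply Theorem 1(i) with a sufficiently large $n$ for which $V_n/\sqrt n\le2\Gamma$.

Conversely, $M_t=0$ gives $\mathcal E_T\le T$. A guarantee $c\sqrt{\mathcal E_T}+o(\sqrt T)$ then implies $V_T\le(c+o(1))\sqrt T$, so $c\ge\Gamma$. ∎

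### Proof of Corollary 8

By Lemma 6, $\ell_t$ is the square of an affine function bounded by $G$ on $\mathcal X$. Hence $\exp(-\ell_t/(2G^2))$ is concave there. The exponential weights bound for such losses [8, Theorem 3.2] gives, on every run,

$$Q=\sum_t\ell_t(M_t)\le\min_{\pi\in\Pi}\sum_t\ell_t(M_t^\pi)+2G^2\log|\Pi| .$$

Lemma 6 also gives $\mathbb E\ell_t(M_t^\pi)\le72D\,\mathbb E\|x_t-M_t^\pi\|_*^2$. Substitute these bounds into (4) and use $G=O(\chi P)$. ∎
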